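# A SHORT PROOF OF THE SORTUCB REGRET BOUND FOR SET-SIZE DEPENDENT COMBINATORIAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a set-size dependent combinatorial bandit, the reward distribution of each of $M$ base arms changes with the number of arms pulled together, which is at most $L$, while the ranking of the arms stays fixed. The main theorem of *Set-Size Dependent Combinatorial Bandits* bounds the regret of the SortUCB algorithm by $O\big((M\delta_{L,\max}/\Delta_{L,\min}^2+L^2/\Delta_{S,\min})\log T\big)$. We prove this theorem in about a page, for the same algorithm, with explicit universal constants and for every horizon $T\ge2$. The Elimination and Sorting Phases are treated as one round-robin with one deadline, and a single concentration event serves the whole run. The only external result used is Hoeffding's inequality.

## 1 INTRODUCTION

A combinatorial multi-armed bandit (CMAB) asks a learner to pull a set of base arms, called a super arm, in each time slot (Chen et al., 2013; Kveton et al., 2015). Usually a base arm has the same reward distribution in every super arm. Anonymous (n.d.), referred to below as *the source*, introduced a variant called SSD-CMAB in which the distribution depends on the size of the super arm. Its algorithm, SortUCB, eliminates all but the best $L$ base arms, sorts the survivors, and then runs UCB on the $L$ initial segments of the sorted list.

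The source proves its regret bound (Theorem 1 there) phase by phase. It counts separately the pulls of eliminated arms, of surviving arms during elimination, and of surviving arms during sorting. For the last phase it introduces a second family of concentration events with two parameters to tune.

**Contributions.** We give a shorter proof of that theorem. The first two phases follow the same sampling rule, which keeps the counts of all arms still in play within one of each other. So once *one* arm has been sampled often enough, *all* of them have, every pending comparison is decided, and both phases are over within $L-1$ further slots. This deadline replaces the three counting arguments. The last phase needs only the textbook optimism inequality, applied on the same event as the rest of the proof.

We know of no earlier proof other than the source's. Appendix A credits the standard ideas that we use. The source's lower bound and its set dependent extension are separate results and are not treated here.

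## 2 THE SSD-CMAB PROBLEM

**Notations.** We write $[n]=\{1,\dots,n\}$, and logarithms are natural. Throughout, $1\le L\le M$, $M\ge2$ and $T\ge2$.

A super arm is a set $S\subseteq[M]$ with $|S|\le L$. Pulling $S$ reveals, for each $i\in S$, a reward drawn from a distribution $P_{i(|S|)}$ on $[0,1]$ with mean $\mu_{i(|S|)}$. Draws are independent across arms and slots. The source uses this independence in its equations (21) and (22), and Appendix C shows that the theorem fails if rewards within a slot may be correlated.

Put $r(S)=\sum_{i\in S}\mu_{i(|S|)}$, $r^*=\max_S r(S)$ and $\Delta_S=r^*-r(S)\in[0,L]$. If $S_t$ is pulled in slot $t$, the regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Delta_{S_t}.$$

**Order preservation.** Under a labelling unknown to the learner, $\mu_{1(\ell)}\ge\dots\ge\mu_{M(\ell)}$ for every $\ell\in[L]$. Thus $[\ell]$ is a best super arm of size $\ell$, and one of $[1],\dots,[L]$ is optimal.

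Abbreviate $\mu_i=\mu_{i(L)}$. The source's three instance parameters are
$$\delta=\delta_{L,\max}=\frac{r^*}{L}-\mu_M,\qquad \Delta=\Delta_{L,\min}=\min_{i\le L,\ i<M}(\mu_i-\mu_{i+1}),\qquad \Delta_{S,\min}=\min_{S:\,\Delta_S>0}\Delta_S .$$
Both $\delta$ and $\Delta$ lie in $[0,1]$. We take $\Delta>0$, since otherwise the bound asserts nothing. The optimal super arm need not be unique.

## 3 ALGORITHM: SORTING UPPER CONFIDENCE BOUND

We restate the source's algorithm in terms of intervals. Given $n$ observations with average $\bar x$, each a sum of $w$ rewards, their *interval* is
$$\left[\bar x-\sqrt{\frac{2w\log T}{n}},\ \ \bar x+\sqrt{\frac{2w\log T}{n}}\right],\tag{1}$$
or the whole line if $n=0$.

In the first two phases, each base arm has the interval of its observed rewards, with $w=1$. Write $i\prec j$ if the interval of $i$ lies strictly to the left of the interval of $j$. This is the source's test (2).

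In the last phase, each candidate $S$ has the interval of its observed total rewards, with $w=|S|$. The candidates have distinct sizes and so share no observations. The right endpoint is therefore the source's index (4).

**Algorithm 1** SortUCB (Anonymous, n.d.)

1. *Elimination Phase.* Start with $\mathcal B=[M]$. While $|\mathcal B|>L$, pull $L$ least-sampled arms of $\mathcal B$, and then delete each $i\in\mathcal B$ that has $i\prec j$ for at least $L$ arms $j\in\mathcal B$.
2. *Sorting Phase.* Set $\mathcal R=\mathcal B$. While $|\mathcal B|\ge2$, pull $\mathcal R$, and then, if some $i\in\mathcal B$ has $i\prec j$ for all other $j\in\mathcal B$, give it rank $|\mathcal B|$ and delete it from $\mathcal B$. The last arm gets rank 1.
3. *UCB Phase.* Let $\mathcal A$ consist of the $L$ nonempty initial segments of this ranking, and discard all earlier observations. In each remaining slot, pull a member of $\mathcal A$ whose interval has the largest right endpoint.

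Ties are broken arbitrarily. The run stops after slot $T$, in whichever phase it has reached.

## 4 THEORETICAL ANALYSIS

### 4.1 INSTANCE DEPENDENT UPPER BOUND

**Theorem 1.** *On every SSD-CMAB instance and for every $T\ge2$, SortUCB satisfies*
$$\mathrm{Reg}_T\le\left(\frac{50\,M\,\delta_{L,\max}}{\Delta_{L,\min}^2}+\frac{8L^2}{\Delta_{S,\min}}\right)\log T .$$

This is Theorem 1 of the source with its constants made explicit. No instance dependent additive term is suppressed.

**Remark 1** (Comparison with the Original Proof)**.** The two proofs differ as follows.

| Step | Appendix D of the source | This proof |
|---|---|---|
| Concentration | One event over $ML$ distributions, and another for each suboptimal candidate | One event over $M+L$ lists |
| Correct candidates | Lemmas 9–11 | The implication $i\prec j\Rightarrow j<i$ |
| Pulls in the first two phases | Three counts, with arm-specific gaps | One deadline |
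| Cost of those pulls | Arm-specific weights, possibly negative | One nonnegative weight |
| UCB Phase | Lemmas 12–13, with two tuned parameters | One inequality |

Substituting a shorter textbook analysis of UCB into the source's proof would simplify the first and last rows. It would leave the three counts, which the deadline removes.

### 4.2 SKETCH OF PROOF

We define the concentration event and state two lemmas here. Appendix B contains the complete proof.

Draw the observations in advance. Each base arm $i$ gets a list of $T$ draws from $P_{i(L)}$, read in order during the first two phases. Each super arm gets a separate list of $T$ draws of its total reward, read in order during the UCB Phase. This does not change the law of the run.

Let $G$ be the following event: *for each of the $M$ base arms and each of the $L$ sets $[1],\dots,[L]$, and for every $n\le T$, the interval of the first $n$ entries of its list contains the true mean.*

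On $G$ the analysis is deterministic. The first lemma is the deadline.

**Lemma 1.** *On $G$, each base arm is pulled at most $32\log T/\Delta^2+L+1$ times in the first two phases together. If the UCB Phase is reached, then $\mathcal A=\{[1],\dots,[L]\}$.*

The second is the usual consequence of optimism.

**Lemma 2.** *On $G$, each $S\in\mathcal A$ with $\Delta_S>0$ is pulled at most $8|S|\log T/\Delta_S^2+1$ times in the UCB Phase.*

Theorem 1 follows by charging $\delta$ for each pull counted in Lemma 1 and $\Delta_S$ for each pull counted in Lemma 2.

## 5 CONCLUSION

The SortUCB regret bound follows from one application of Hoeffding's inequality and two counting steps. Elimination and sorting need no separate counts, because they share a sampling rule and the same number of samples decides every comparison that either one needs.

## REFERENCES

Anonymous. Set-size dependent combinatorial bandits. Manuscript under double-blind review, n.d.

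P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. In *ICML*, 2013.

S. R. Chowdhury, G. Sinha, N. Natarajan, and A. Sharma. Combinatorial categorized bandits with expert rankings. In *UAI*, 2023.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

V. Krishnamurthy. Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. arXiv:2512.18409, 2025.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*, 2015.

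T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

O. Maron and A. W. Moore. Hoeffding races: Accelerating model selection search for classification and function approximation. In *NIPS*, 1993.

A. Salomon, J.-Y. Audibert, and I. El Alaoui. Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem. arXiv:1112.3827, 2011.

A. Slivkins. Introduction to multi-armed bandits. arXiv:1904.07272, 2019.

S. Yang, T. Ren, I. S. Dhillon, and S. Sanghavi. Combinatorial bandits without total order for arms. arXiv:2103.02741, 2021.

## A LITERATURE REVIEW

The closest work is the source, to which the model, the algorithm and the theorem belong. Its proof also observes that uniform pulling keeps counts within one of each other, and it also charges early regret to individual base arms. We keep both ideas. What we add is the common deadline for the two phases, the absorption of all additive terms for every $T\ge2$, and the example in Appendix C.

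Arguing deterministically on one concentration event is a standard method. Slivkins (2019, Chapter 1) uses it for successive elimination and for UCB, and Krishnamurthy (2025) presents it for a range of optimistic algorithms. Lemma 2 is the argument of Auer et al. (2002) in the form given by Slivkins, and we claim no novelty for it. The source's treatment of that phase instead parallels Theorem 7.1 of Lattimore & Szepesvári (2020), whose book also describes the device of drawing rewards in advance. Discarding an arm when confidence intervals separate goes back to Maron & Moore (1993) and Even-Dar et al. (2006).

Among neighbouring models, Yang et al. (2021) allow set dependent rewards at a fixed set size, and Chowdhury et al. (2023) select arms from lists whose rankings are known. Neither analyses SortUCB.

## B PROOF OF THEOREM 1

Hoeffding's inequality (Hoeffding, 1963) states that a sum $Z$ of $k$ independent $[0,1]$-valued variables satisfies $\mathbb P(|Z-\mathbb EZ|\ge x)\le2e^{-2x^2/k}$ for $x>0$. With $k=nw$ and $x=\sqrt{2nw\log T}$, it shows that an interval (1) misses its mean with probability at most $2T^{-4}$. A union bound over $M+L$ lists and $T$ values of $n$ gives
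$$\mathbb P(G^c)\le 2(M+L)T^{-3}\le M/T.\tag{2}$$

*Proof of Lemma 1.* On $G$, the relation $i\prec j$ implies $\mu_i<\mu_j$, and hence $j<i$. So the Elimination Phase deletes no arm of $[L]$, and the Sorting Phase can delete only the largest label in $\mathcal B$. This proves the claim about $\mathcal A$.

Let the *pool* be $\mathcal B$ during the Elimination Phase and $\mathcal R$ during the Sorting Phase. The pool never grows, and each slot pulls $L$ of its least-sampled arms. By induction, the counts in the pool differ by at most one: an arm with the higher count is pulled only if all arms with the lower count are pulled too.

Put $n=\lfloor32\log T/\Delta^2\rfloor+1$. Consider the first slot of these phases in which some count reaches $n+1$; if there is none, we are done. From that pull onward, every arm in the pool has at least $n$ samples, so its interval has length less than $\Delta/2$. Two such intervals are disjoint if they contain means at least $\Delta$ apart. Therefore
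$$i\prec j\quad\text{for all }i,j\text{ in the pool with }j\le L\text{ and }j<i.$$
So the Elimination Phase, if still running, ends in this slot, and every later slot of the Sorting Phase deletes an arm. At most $L-1$ slots of the two phases remain, and no count exceeds $n+L$. ∎

*Proof of Lemma 2.* By Lemma 1 and order preservation, $\mathcal A$ contains an optimal set, whose right endpoint is at least $r^*$ on $G$. So whenever $S$ is chosen, its interval contains $r(S)$ and extends to $r^*$. If $S$ has $n\ge1$ earlier pulls in this phase, then $\Delta_S\le2\sqrt{2|S|\log T/n}$, that is, $n\le8|S|\log T/\Delta_S^2$. ∎

*Proof of Theorem 1.* A slot of the first two phases pulls $L$ base arms and costs at most $r^*-L\mu_M=L\delta$, which is $\delta$ per base arm. On $G$, the two lemmas give
$$\sum_{t=1}^T\Delta_{S_t}\le M\delta\left(\frac{32\log T}{\Delta^2}+L+1\right)+\sum_{\ell\in[L]:\,\Delta_{[\ell]}>0}\left(\frac{8\ell\log T}{\Delta_{[\ell]}}+\Delta_{[\ell]}\right).$$
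The last sum has at most $L-1$ terms, so the terms without $\log T$ total at most $M(L+1)+(L-1)L\le2ML$. By (2), the event $G^c$ adds at most $LT\cdot M/T=ML$ to the expectation. Hence
$$\mathrm{Reg}_T\le\left(\frac{32M\delta}{\Delta^2}+\frac{8L^2}{\Delta_{S,\min}}\right)\log T+3ML.\tag{3}$$

It remains to absorb $3ML$. Since $r^*\ge r([L])$,
$$L\delta\ge\sum_{i=1}^L(\mu_i-\mu_M)\ge\frac{L^2\Delta}{4}.$$
The second inequality uses $\mu_i-\mu_M\ge(L-i)\Delta$ if $L\ge2$, and $\mu_1-\mu_M\ge\Delta$ if $L=1$. As $\Delta\le1$ and $\log T\ge2/3$, we obtain $3ML\le12M\delta/\Delta^2\le18M\delta\log T/\Delta^2$. Substituting this into (3) proves the theorem. ∎

## C NECESSITY OF INDEPENDENCE WITHIN A SLOT

This appendix is not used in the proof. It shows that the independence stated in Section 2 cannot be dropped from the theorem. The mechanism is the known failure of UCB with too small a bonus (see Salomon et al., 2011).

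Take $M=L=200$ and fix $1\ge a_1>\dots>a_L\ge1/2$. In a super arm of size less than $L$, arm $i$ pays $a_i/4$. In the full set it pays $a_i\xi$, where $\xi\in\{0,1\}$ is a fair coin, fresh in each slot and shared by all arms. Order preservation holds, and $[L]$ is the unique optimal super arm.

Lemma 1 uses only the base-arm part of $G$, whose probability bound needs no independence across arms. So, with probability $1-o(1)$ as $T\to\infty$, the UCB Phase starts within $O(\log T)$ slots with $\mathcal A=\{[1],\dots,[L]\}$. The right endpoint for $[L-1]$ is then always at least $(L-1)/8$.

Let $k=\lfloor128L\log T/(L-1)^2\rfloor+1$. Independently of the earlier phases, the first $k$ coins in the list of $[L]$ are all zero with probability $2^{-k}\ge\frac12T^{-0.45}$. In that case the right endpoint for $[L]$ after $k$ pulls is $\sqrt{2L\log T/k}<(L-1)/8$, so the UCB Phase pulls $[L]$ at most $k$ times. The regret on this fixed instance is therefore $\Omega(T^{0.55})$.
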